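# Mirror optima and saddle points of the shotgun connectivity likelihood in the linear neuronal activity model

Claude

*Autonomous unpublished manuscript*

**Abstract** Shotgun imaging estimates the connectivity of a neuronal population from frames that each show only part of it. In the linear model of neuronal activity, the expected log-likelihood can have a second, "mirror" peak on the line through the true weights. We ask whether false peaks survive in the full parameter space, and whether the organization of the imaging decides this. We consider one output neuron with known noise variance, estimate its weights jointly with the covariance matrix of its inputs, and assume that every pair of variables is sometimes imaged together. For uncorrelated inputs and a continuously observed output, we characterize the families of frames that admit no false local maximum for any weights or frame frequencies: each input that is ever hidden must have a companion that is hidden whenever it is. Scanning in blocks of two is therefore enough. For large Gaussian random recurrent networks of any subcritical gain, scanned in a fixed number of equal blocks, we prove that every false stationary point with bounded weights and bounded covariance and inverse covariance is a strict saddle. Finally, with a continuously observed output, every design that never shows all inputs at once has a false local maximum for some correlated inputs.

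**Keywords** Functional connectivity · Shotgun sampling · Likelihood landscape · Missing data · Random recurrent networks

## 1 Introduction

A circuit that is too large to record at once can be imaged in overlapping parts, and its connectivity assembled statistically (Turaga et al. 2013; Soudry et al. 2015). The theory of this "shotgun" approach has concentrated on identifiability. Mishchenko (2016) gave conditions under which the global maximizer of the likelihood is consistent, and proposed scanning the population in a round-robin of blocks. Simeon (2026) studied which pairs of neurons may be left unrecorded.

Numerical methods find local maxima, however, and Mishchenko (2016, Section 3.1.2) pointed out a danger. When a small fraction of the inputs is observed, the expected log-likelihood of the linear model has a second peak, at which the weights have the wrong signs. This mirror optimum was exhibited along one line in parameter space, and prior knowledge of cell types was suggested as a remedy. A peak along a line may still be a saddle. Here we ask when false local maxima really exist, and whether the experimenter can remove them by choosing how to scan.

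The closest statistical results concern linear regression with missing covariates. Balakrishnan et al. (2017), Wang et al. (2014) and Wu et al. (2016) analyze Expectation Maximization algorithms started near the truth, for covariates that have a known identity covariance and go missing independently. Gaussian likelihoods with missing data can be multimodal in finite samples (Murray 1977), and global results on expected likelihoods are available for some mixture models (Jin et al. 2016; Kwon et al. 2019). We know of no earlier result that classifies the stationary points of the shotgun likelihood. In that likelihood the input covariance is unknown, and correlated inputs are the reason for using the method.

We obtain three results for the linear model with known noise variance, assuming throughout that every pair of variables is sometimes imaged together.

1. For inputs that are uncorrelated across blocks, blocks of at least two neurons leave no false local maximum, at any coupling strength and any observed fraction. For a continuously observed output, this is part of an exact criterion on the family of frames (Theorem 1).
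2. For large populations scanned in a fixed number of blocks, the same conclusion holds on bounded parameter sets, provided the input covariance has no isolated spectral modes (Theorem 2). Gaussian random recurrent networks with equal blocks have this property at every subcritical gain (Corollary 1).
3. Some condition on the correlations is unavoidable. With a continuously observed output, every design that never shows all inputs has a false local maximum for some weights and covariance. So does the two-block round-robin (Theorem 3).

Our method adapts two ideas from low-rank matrix optimization. One is to test curvature against the estimation error (Ge et al. 2017). The other is to escape through an unused dimension (Burer and Monteiro 2005; Journée et al. 2010). Here no dimension is added to the model, because neurons that are always imaged together already supply one.

Section 2 defines the model and the designs. Section 3.1 derives two lemmas on curvature, Sections 3.2–3.4 present the three theorems, and Section 3.5 treats finite recordings. Section 4 discusses the limits of the results. The longer proofs are in the appendices.

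## 2 Materials and methods

### 2.1 The linear model of neuronal activity

The network evolves as

$$\mathcal X_{t+1}=\mathcal W\mathcal X_t+\zeta_t, \tag{1}$$

with independent standard normal noise. If the spectral radius of $\mathcal W$ is below one, the network is *stable*, and its stationary covariance solves $\Sigma=I+\mathcal W\Sigma\mathcal W^T$.

Following Mishchenko (2016), we estimate one row $w^T$ of $\mathcal W$ from independent draws of

$$Z=w^TX+\zeta,\qquad X\sim\mathcal N(0,\Sigma),\qquad \zeta\sim\mathcal N(0,1), \tag{2}$$

where $\zeta$ is independent of $X$. Both $w\in\mathbb R^N$ and $\Sigma\succ0$ are free parameters. The output $Z$ has index $0$, and the inputs have indices $1,\dots,N$. Their true joint covariance is

$$C=\begin{pmatrix}1+w^T\Sigma w&w^T\Sigma\\ \Sigma w&\Sigma\end{pmatrix}. \tag{3}$$

For a candidate $(\hat w,\hat\Sigma)$, let $\Gamma$ be the corresponding matrix. Put $\Delta=\Gamma-C$ and $n=(1,-\hat w)$, so that $\Gamma n=e_0$. The map $(\hat w,\hat\Sigma)\mapsto\Gamma$ is a diffeomorphism onto the hypersurface

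$$\mathcal M=\{\Gamma\succ0:\ s(\Gamma)=1\},\qquad s(\Gamma)=\min_{x_0=1}x^T\Gamma x .$$

### 2.2 Imaging designs

A *frame* is a set $S\subseteq\{0,\dots,N\}$ of variables observed together. A *design* is a family $\mathbf S$ of frames with positive frequencies $\pi_S$ summing to one. Frames are drawn independently of the activity. We write $E$ for the average over frames and $\pi_{\min}$ for the smallest frequency.

**We assume throughout that every pair of indices lies in some frame.**

A *block* is a maximal set of inputs that occur in exactly the same frames. In the *two-block round-robin* with $m\ge3$ blocks, each frame consists of two blocks, together with the output whenever the output neuron belongs to one of them. A *fixed block design* keeps the number of blocks, their arrangement into frames and the frequencies fixed as $N$ grows.

### 2.3 The expected log-likelihood and its derivatives

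Up to an additive constant, the expected log-likelihood is $l=-D/2$, where

$$D(\Gamma)=E\,D_S,\qquad D_S=\operatorname{tr}(\Gamma_{SS}^{-1}C_{SS})+\log\det(\Gamma_{SS}C_{SS}^{-1})-|S|. \tag{4}$$

Each $D_S$ is twice a Kullback–Leibler divergence. When every frame contains the output, $l$ is the function in Lemma 1 of Mishchenko (2016).

**Definition 1** A stationary point of $l$ on $\mathcal M$ is *false* if $\Gamma\ne C$. It is a *strict saddle* if the Hessian of $l$ has a positive eigenvalue there. A false local maximum of $l$ is a *trap*.

Write $\Gamma^S$ for $\Gamma_{SS}^{-1}$ padded with zeros to size $N+1$, and define $C^S$ likewise. Let $\Sigma^S$ be the padded inverse of the covariance of the inputs in $S$. We also pad $\Sigma^{-1}$ and $\hat\Sigma^{-1}$. Let $\mathbf S^+$ be $\mathbf S$ with the full index set adjoined; for that set, $\Sigma^S=\Sigma^{-1}$. Block inversion gives

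$$C^S=\Sigma^S+r_Sr_S^T. \tag{5}$$

Here $r_S=0$ if $0\notin S$, and otherwise $(r_S)_0^2=1/\operatorname{var}(Z\mid X_S)\le1$. For the same reason, $\Gamma^S_{00}\le1$.

Put $M^S=\Gamma^SC\Gamma^S$. Since $\Gamma^S\Delta C^S=C^S-\Gamma^S$, we have

$$\Gamma^S-M^S=\Gamma^S\Delta\Gamma^S=M^S\Delta C^S. \tag{6}$$

The gradient of $D$ is the average of (6). For symmetric $H$, minimizing over $x$ gives

$$s(\Gamma+tH)=1+t\,n^THn-t^2\,n^TH\hat\Sigma^{-1}Hn+O(t^3).$$

Thus $\Gamma$ is stationary on $\mathcal M$ exactly when, for some multiplier $\lambda$,

$$E[M^S\Delta C^S]=-\lambda nn^T. \tag{7}$$

At such a point, the Hessian of $D$ on the tangent space $\{H:n^THn=0\}$ is that of $D+\lambda s$:

$$\mathcal H(H)=E\big[2\operatorname{tr}(H\Gamma^SHM^S)-\operatorname{tr}(H\Gamma^SH\Gamma^S)\big]-2\lambda\,n^TH\hat\Sigma^{-1}Hn. \tag{8}$$

The point is a strict saddle if $\mathcal H(H)<0$ for some tangent $H$. Below, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

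## 3 Results

### 3.1 The curvature at a false stationary point

At a stationary point, define a quadratic form on all $(N+1)\times(N+1)$ matrices $G$ by

$$\mathcal L(G)=E\operatorname{tr}(G^TM^SG\,\Sigma^S)-\lambda\,n^TG\,\Sigma^{-1}G^Tn. \tag{9}$$

The first lemma shows that $\mathcal L$ is negative at the estimation error. The second identifies directions in which $\mathcal L$ describes the actual curvature.

**Lemma 1** *At a false stationary point, let $d=(\hat w-w)^T\Sigma(\hat w-w)$. Then $\lambda>0$, $d=n^T\Delta\Sigma^{-1}\Delta n>0$, and*

$$\lambda d=E\operatorname{tr}(\Gamma^S\Delta\Gamma^S\Delta),\qquad \mathcal L(\Delta)\le-\frac{\lambda^2}{1+\lambda}. \tag{10}$$

*Proof* We have $n^T\Gamma n=1$ and $n^TCn=1+d$, so $n^T\Delta n=-d$. Multiply (7) by $\Delta$, take the trace and use (6). This gives

$$\lambda d=E\operatorname{tr}(\Delta M^S\Delta C^S)=E\operatorname{tr}(\Gamma^S\Delta\Gamma^S\Delta).$$

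The right side is positive, because $\Delta\neq0$ and every entry of $\Delta$ lies in some frame. Hence $\lambda,d>0$.

The input part of $\Delta n$ is $\Sigma(\hat w-w)$, which gives $n^T\Delta\Sigma^{-1}\Delta n=d$. Substituting (5) into (9), we obtain

$$\mathcal L(\Delta)=\lambda d-\rho-\lambda d=-\rho,\qquad \rho=E[r_S^T\Delta M^S\Delta r_S].$$

The $(0,0)$ entry of (7) reads $\lambda=-E[(r_S)_0\,e_0^TM^S\Delta r_S]$. By the Cauchy–Schwarz inequality, $\lambda^2\le\rho\,E M^S_{00}$. Finally, (6) and (7) give $EM^S_{00}=E\Gamma^S_{00}+\lambda\le1+\lambda$. □

**Lemma 2** *At a stationary point, suppose that*

$$Gn=0,\qquad Gr_S=0,\qquad G\Sigma^SG=0\qquad(S\in\mathbf S), \tag{11}$$

*and put $\delta=\max_{S\in\mathbf S^+}\|G\Sigma^S\Delta\|_F$. Then $H=G+G^T$ is tangent to $\mathcal M$, and*

$$\mathcal H(H)=2\mathcal L(G)+O(\delta\|G\|_F).$$

*The implied constant depends only on the operator norms of $C$, $\Gamma$ and their inverses.*

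*Proof* Tangency follows from $Gn=0$. By (5) and (11), $GC^S=G\Sigma^S$. Now use the identities

$$\Gamma^S=C^S-C^S\Delta\Gamma^S,\qquad M^S=\Gamma^S-\Gamma^S\Delta\Gamma^S,\qquad \hat\Sigma^{-1}=\Sigma^{-1}-\Sigma^{-1}\Delta\hat\Sigma^{-1}.$$

They show that $G\Gamma^S$ and $GM^S$ equal $G\Sigma^S$, and that $G\hat\Sigma^{-1}$ equals $G\Sigma^{-1}$, up to errors of Frobenius norm $O(\delta)$. For $A,B\in\{\Gamma^S,M^S\}$, it follows that

$$\begin{aligned}\operatorname{tr}(HAHB)&=\operatorname{tr}(GAG^TB)+\operatorname{tr}(G^TAGB)+2\operatorname{tr}(GAGB)\\&=\operatorname{tr}\big(G^T(A+B)G\,\Sigma^S\big)+O(\delta\|G\|_F).\end{aligned}$$

Substitute this and $Hn=G^Tn$ into (8). The terms containing $\Gamma^S$ cancel, leaving $2\mathcal L(G)$. Both $n=\Gamma^{-1}e_0$ and $\lambda=E[M^S_{00}-\Gamma^S_{00}]$ are bounded in terms of the stated norms. □

### 3.2 Designs without traps for uncorrelated inputs

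**Definition 2** An input $i\ne j$ is a *companion* of input $j$ if every frame that contains $i$ also contains $j$.

Equivalently, $i$ is hidden whenever $j$ is hidden. Two neurons in the same block are companions of each other.

**Theorem 1**

*(a) Suppose that every input absent from some frame has a companion, and that inputs in different blocks are uncorrelated under the true $\Sigma$. Then, for all weights and all frame frequencies, every false stationary point is a strict saddle.*

*(b) Conversely, suppose that every frame contains the output, and that some input absent from some frame has no companion. Then, with $\Sigma=I$, there are weights and frame frequencies for which $l$ has a trap.*

Part (a) places no restriction on the candidate. Its weights may be arbitrarily large, and $\hat\Sigma$ may correlate any two inputs.

*Proof of (a)* An invertible linear change of variables within each block preserves $D$ and $\mathcal M$, so we may take $\Sigma=I$. If $g_j$ denotes column $j$ of $G$, then

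$$\mathcal L(G)=\sum_{j=1}^Ng_j^TL_jg_j,\qquad L_j=E[1_{j\in S}M^S]-\lambda nn^T. \tag{12}$$

The frames containing $j$ together cover every index, so $E[1_{j\in S}M^S]\succ0$. Hence $L_j$ has at most one nonpositive eigenvalue.

By Lemma 1, some $L_j$ has a negative eigenvalue. If $i$ is a companion of $j$, then $L_i\preceq L_j$. We may therefore choose $j$ so that its set of frames is minimal under inclusion among all inputs. This $j$ is absent from some frame, since otherwise (6) and (7) would give $L_j=E\Gamma^S\succ0$. It thus has a companion $i$, which by minimality lies in the same block. Also, $L_j$ is nonsingular, because its only nonpositive eigenvalue is negative.

Choose a unit vector $c\in\operatorname{span}(e_i,e_j)$ orthogonal to $w$. Then $Cc=c$ and $C^Sc=\Sigma^Sc=1_{j\in S}\,c$. Applying (7) to $c$ gives

$$E[1_{j\in S}M^S]\,\Delta c=-\lambda n\,(n^Tc).$$

Since $\Gamma n=e_0$, we also have $n^T\Delta c=-n^Tc$. Together these equations say that $L_j\Delta c=0$. Therefore $\Delta c=0$ and $n^Tc=0$.

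It follows that $\Gamma c=c$ and $L_jc=\Pr(j\in S)\,c$. An eigenvector $g$ for the negative eigenvalue of $L_j$ is thus orthogonal to $c$. Moreover, $r_S^Tc=0$ by (5). The matrix $G=gc^T$ satisfies (11) with $\delta=0$. Since $L_i=L_j$, Lemma 2 gives

$$\mathcal H(G+G^T)=2g^TL_jg<0. \qquad\square$$

Part (b) is proved in Appendix A. That calculation also locates the mirror point for a single synapse of weight $a$, when $\Sigma=I$ and the output is continuously observed. If the presynaptic neuron is imaged with a small frequency $p$, there is a false stationary point whose weight tends to $-a/(1+a^2)$ as $p\to0$. This point is a local maximum with respect to that weight and that neuron's variance, whatever the rest of the design. Scanning in blocks leaves it in place and makes it a saddle.

### 3.3 Large recurrent networks

A recurrent network correlates different blocks, and the vector $c$ used above no longer exists. In a large population, an approximate substitute exists under the following spectral condition.

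**Definition 3** Fix a block design. A sequence of covariance matrices $\Sigma=\Sigma_N$ has *no isolated modes* if the following holds for all fixed integers $R,k$ and all fixed symmetric $R\times R$ matrices $A_S$. The gap between the smallest and the $k$th smallest eigenvalue of

$$T_N=\sum_{S\in\mathbf S^+}A_S\otimes\Sigma^S, \tag{13}$$

acting on $\mathbb R^R\otimes\mathbb R^N$, tends to zero as $N\to\infty$.

The consistency theorem of Mishchenko (2016) assumes a compact parameter set. We use compact sets whose bounds do not depend on $N$:

$$\Omega_K=\{(\hat w,\hat\Sigma):\ |\hat w|\le K,\ \ K^{-1}I\preceq\hat\Sigma\preceq KI\}.$$

Stationary points and traps in $\Omega_K$ always mean those of $l$ on all of $\mathcal M$.

**Theorem 2** *Fix a block design, a number $K\geq1$ and an integer $q\ge1$. Suppose that $\Sigma_N$ has no isolated modes and that $K^{-1}I\preceq\Sigma_N\preceq KI$. Then, for all sufficiently large $N$ and all $w$ with $|w|\le K$, every false stationary point in $\Omega_K$ is a strict saddle. The Hessian of $l$ there has at least $q$ positive eigenvalues.*

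**Corollary 1** *Fix a block design with blocks of equal size and a gain $0<g<1$. Let $\mathcal W$ have independent $\mathcal N(0,g^2/N)$ entries. Almost surely, the following holds for every $K$ and all sufficiently large $N$. The network (1) is stable and, with $\Sigma$ its stationary covariance and $w^T$ any row of $\mathcal W$, every false stationary point in $\Omega_K$ is a strict saddle.*

Both statements are proved in Appendix B. The gain may be arbitrarily close to one and the observed fraction arbitrarily small, provided both are fixed before $N$ grows. In the two-block round-robin, the design depends on the output neuron only through its block. The corollary then applies to all output neurons simultaneously.

### 3.4 Traps created by a hidden linear relation

Suppose that the activities of several inputs nearly cancel, and that no frame shows all of them. The next theorem uses this situation to construct a trap.

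**Theorem 3** *Suppose that a set $J$ of inputs is contained in no frame, while $\{0\}\cup(J\setminus\{\ell\})$ is contained in a frame for some $\ell\in J$. Then there is a model $(w,\Sigma)$, with positive weights on $J$, for which $l$ has a trap with negative weights on all of $J\setminus\{\ell\}$.*

*The model and the trap lie in $\Omega_K$, where $K$ depends only on $|J|$ and $\pi_{\min}$. For any input $i\notin J$, one can take $w^T$ to be row $i$ of a stable network (1), and $\Sigma$ to be its stationary covariance.*

The proof is in Appendix C. The hypothesis holds whenever the output is continuously observed and no frame contains all inputs: take a minimal set $J$ contained in no frame. It also holds for the two-block round-robin: take one input from the output neuron's block and one from each of two other blocks.

In the round-robin, $K$ does not depend on the block size. Theorem 2 would therefore be false without its spectral hypothesis.

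### 3.5 Finite recordings

The results transfer to finite samples by a standard argument; see Mei et al. (2018) for quantitative versions in other models.

**Corollary 2** *Fix $N$ and a compact parameter set $\Omega$ containing the truth in its interior. Suppose that every false stationary point in $\Omega$ is a strict saddle, as under Theorem 1(a), or under Theorem 2 with $\Omega\subseteq\Omega_K$. Almost surely, for all sufficiently large samples, the sample log-likelihood has exactly one local maximum lying in $\Omega$. This maximum converges to the truth.*

*Proof* The average sample log-likelihood is obtained from $l$, up to a constant, by replacing $\pi_S$ and $C_{SS}$ with their empirical values. It therefore converges almost surely, with two derivatives, uniformly on compact sets. Any limit of its local maxima in $\Omega$ is stationary and is not a strict saddle, so it is the truth.

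At the truth, $\lambda=0$ and $\mathcal H(H)=E\operatorname{tr}(HC^SHC^S)>0$ for $H\ne0$. On a small fixed ball around the truth, the sample log-likelihood is thus eventually strictly concave and has an interior maximum. □

## 4 Discussion and conclusions

In the linear model, whether a false peak is a trap depends on both the imaging design and the circuit. Block scanning was proposed for its experimental and computational convenience. We have shown that it also excludes traps when the blocks are uncorrelated and contain at least two neurons. On bounded parameter sets, it does the same for large Gaussian random networks. Neither conclusion uses knowledge of cell types.

Theorem 3 shows why a guarantee for all circuits is impossible. Three nearly cancelling inputs defeat the two-block round-robin at every population size, although the model remains identifiable.

Our results describe stationary points and do not establish convergence of an algorithm. In particular, they do not exclude iterates that approach a singular $\hat\Sigma$ or leave $\Omega_K$. Theorem 2 also gives no explicit population size. As in Mishchenko (2016), we fit one output at a time and do not impose the Lyapunov equation on the candidate.

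The fixed noise variance matters. If it were free, the multiplier in (7) would vanish, and the trace identity in (10) would exclude false stationary points. Poisson and Bernoulli spiking models have no free noise variance, so it is natural to ask whether blocks remove traps there as well. It also remains to determine how strong an isolated mode, such as one produced by mean excitation and inhibition, must be to create a trap.

## Appendix A: Proof of Theorem 1(b)

Let $j$ be absent from some frame and have no companion. Let $\pi^1$ and $\pi^0$ be uniform on the frames with and without $j$, respectively. Set

$$\pi=p\pi^1+(1-p)\pi^0,\qquad \Sigma=I,\qquad w=ae_j,\qquad a>0.$$

For every input $i\ne j$, pair coverage gives $\pi^1(i\in S)>0$. Since $i$ is not a companion of $j$, also $\pi^0(i\in S)>0$. We will choose $a$ small and then $p$ small.

*The stationary point.* Consider candidates with $\hat w=te_j$, $t<0$, and diagonal $\hat\Sigma$. Put $y=t^2\hat\Sigma_{jj}$. Up to a constant,

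$$D=(1-p)\phi(y)+p\,\psi(t,y)+\sum_{i\ne0,j}\Pr(i\in S)\big(\hat\Sigma_{ii}^{-1}+\log\hat\Sigma_{ii}\big),$$

where

$$\phi(y)=\frac{1+a^2}{1+y}+\log(1+y),\qquad \psi(t,y)=(t-a)^2+\frac{t^2}{y}+\log\frac{y}{t^2}.$$

The last sum has a nondegenerate minimum at $\hat\Sigma_{ii}=1$. The remaining stationarity equations are $(1-p)\phi'+p\psi_y=0$ and $\psi_t=0$. At $p=0$ they have the solution

$$y=a^2,\qquad t=-\frac{a}{1+a^2}.$$

Their Jacobian there is triangular, with diagonal entries $\phi''(a^2)>0$ and $\psi_{tt}>0$. The solution therefore persists for small $p>0$. It is a nondegenerate minimum within this family, since $D_{yy}\to\phi''(a^2)$, $D_{tt}=p\psi_{tt}$ and $D_{ty}=O(p)$.

*The remaining directions.* The sign changes $X_i\mapsto-X_i$, for inputs $i\ne j$, preserve $D$ and $\mathcal M$. The family above is locally their fixed set, so our point is stationary on $\mathcal M$. By the same symmetry, its Hessian splits into the part already treated and parts of two further kinds.

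The first kind is $H=e_ie_{i'}^T+e_{i'}e_i^T$, for distinct inputs $i,i'\ne j$. Equation (8) gives $\mathcal H(H)=2\Pr(i,i'\in S)>0$.

The second kind is $H=ge_i^T+e_ig^T$, with $g\in\operatorname{span}(e_0,e_j)$. Lemma 2 applies with $\delta=0$ and gives $\mathcal H(H)=2g^TL_ig$. It remains to show that $L_i$ is positive definite on this plane.

Let $\gamma$ and $c$ be the $\{0,j\}$ submatrices of $\Gamma$ and $C$, and put $\mu=\gamma^{-1}c\gamma^{-1}$. By (6), the $(j,j)$ entry of (7) is

$$\lambda t^2=p\big(\mu_{jj}-(\gamma^{-1})_{jj}\big).$$

For fixed $a$ and $p\to0$, we therefore have $\lambda=O(p)$ and

$$(L_i)_{00}\to\frac{\pi^0(i\in S)}{1+a^2}>0,\qquad (L_i)_{0j}=O(p),$$

$$(L_i)_{jj}=p\big[\pi^1(i\in S)\mu_{jj}-\mu_{jj}+(\gamma^{-1})_{jj}\big].$$

In this limit,

$$\gamma\to\begin{pmatrix}1+a^2&-a(1+a^2)\\-a(1+a^2)&(1+a^2)^2\end{pmatrix}.$$

Both this matrix and $c$ tend to $I$ as $a\to0$, so the limiting bracket tends to $\pi^1(i\in S)>0$. Fix $a$ small enough that the limiting bracket is positive for every $i$. For small $p$, all the $2\times2$ matrices are then positive definite. Thus $\mathcal H\succ0$, and the point is a trap. □

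## Appendix B: Proofs for large networks

### B.1 Proof of Theorem 2

Consider a false stationary point in $\Omega_K$. All implied constants below depend only on $K$ and the design. The matrices $C$, $\Gamma$ and their inverses have bounded operator norms.

*Step 1: bounds independent of $N$.* We have $d=O(1)$ and $\lambda=O(1)$. Pair coverage and Lemma 1 give

$$\|\Delta\|_F^2=O(\lambda d),\qquad d=O(\|\Delta\|^2).$$

Hence $\|\Delta\|_F=O(1)$. Since $\Delta\ne0$, these inequalities also bound $\lambda$ away from zero. By (10), $\mathcal L(\Delta)\le-\kappa_0$ for a constant $\kappa_0>0$.

*Step 2: reduction to bounded rank.* We use the pigeonhole argument of spectral regularity lemmas (Szegedy 2011). Fix a small $\varepsilon>0$, and order the eigenvalues of $\Delta$ by decreasing absolute value. Put $R_0=1$ and $R_{i+1}=\lceil R_i/\varepsilon^2\rceil$.

Among the first $O(\varepsilon^{-2})$ index intervals $(R_i,R_{i+1}]$, there is one, say $(R,R']$, on which the squared eigenvalues sum to at most $\varepsilon^2$. Both $R$ and $R'$ are bounded independently of $N$. Cutting the spectral decomposition at these indices gives $\Delta=\Delta_1+\Delta_2+\Delta_3$, with

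$$\|\Delta_1\|_1=O(\sqrt R),\qquad \|\Delta_2\|_F\le\varepsilon,\qquad \|\Delta_3\|\le\frac{\|\Delta\|_F}{\sqrt{R'}}=O\!\left(\frac{\varepsilon}{\sqrt R}\right).$$

The bilinear form associated with $\mathcal L$ is bounded both by $O(\|G\|_F\|G'\|_F)$ and by $O(\|G\|_1\|G'\|)$. Consequently,

$$\mathcal L(\Delta)=\mathcal L(\Delta_1)+\mathcal L(\Delta_3)+O(\varepsilon).$$

The first term in (9) is nonnegative, so $\mathcal L(\Delta_3)\ge-O(\|\Delta_3\|^2)$. For small $\varepsilon$, we conclude that $\mathcal L(\Delta_1)\le-\kappa_0/2$.

*Step 3: many negative directions.* Let the columns of $U$ and $U'$ be the first $R$ and the first $R'$ orthonormal eigenvectors of $\Delta$. Consider $R\times(N+1)$ matrices $B$ whose column $0$ vanishes. The form $B\mapsto\mathcal L(UB)$ has a matrix $T_N$ of type (13). Its coefficients are $\pi_SU^TM^SU$ for the frames, together with $-\lambda U^Tnn^TU$ for the full index set. All have bounded norm.

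The form $\mathcal L$ ignores column $0$. Take $B$ to be $U^T\Delta_1$ with that column set to zero. Since $\|B\|_F=O(1)$, Step 2 shows that the smallest eigenvalue of $T_N$ is at most $-2\kappa$, where $\kappa>0$ does not depend on $\varepsilon$ or $N$.

The eigenvalues of (13) are Lipschitz in the coefficients, uniformly in $N$. The convergence in Definition 3 is therefore uniform over bounded coefficients and bounded $R$. Thus $\mathcal L(UB)\le-\kappa\|B\|_F^2$ on a subspace whose dimension tends to infinity, uniformly over $w$ and the stationary point.

*Step 4: passage to the Hessian.* On this subspace impose

$$Bn=0,\qquad Br_S=0\quad(S\in\mathbf S),\qquad B\Sigma^SU'=0\quad(S\in\mathbf S^+).$$

The number of these linear conditions is bounded independently of $N$. For large $N$, they leave a subspace of dimension at least $q$.

For $B$ in that subspace, $G=UB$ satisfies (11), and $G\Sigma^S\Delta=G\Sigma^S\Delta_3$. Hence $\delta=O(\varepsilon\|B\|_F)$, and Lemma 2 gives

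$$\mathcal H(G+G^T)\le\big(-2\kappa+O(\varepsilon)\big)\|B\|_F^2.$$

Choose $\varepsilon$ small and then $N$ large. The right side is then negative for every $B\neq0$, so $\mathcal H$ is negative definite on a tangent subspace of dimension at least $q$. □

### B.2 Proof of Corollary 1

We use the following case of Theorem 2.10 of Bandeira et al. (2023), which extends results of Haagerup and Thorbjørnsen (2005) and Schultz (2005).

*Let $H_1,\dots,H_r$ be independent, centered, self-adjoint $b\times b$ matrices with jointly Gaussian entries. Suppose that $\|\mathbb EH_i^2-I\|\to0$ as $b\to\infty$, and that the covariance matrix of the entries of each $H_i$ has norm $O(1/b)$. Then, almost surely, the norm and the normalized trace of every noncommutative polynomial in these matrices converge to those of the same polynomial in a free semicircular family.*

The conclusion extends to polynomials with matrix coefficients, because an injective $*$-homomorphism of $C^*$-algebras is isometric on matrices over them.

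Let $P_b$ be a self-adjoint polynomial with matrix coefficients, and let $P$ be its limit. Norm convergence for $tI-P_b$, with $t$ large, shows that the smallest eigenvalue of $P_b$ tends to the bottom of the spectrum of $P$. Trace convergence gives convergence of the empirical spectral distribution. The limiting trace is faithful, so the limiting distribution is supported on the whole spectrum of $P$. Every neighborhood of the bottom of that spectrum therefore eventually contains a positive fraction of the eigenvalues. In particular, the gap between the first and the $k$th eigenvalue of $P_b$ tends to zero.

Now let $N=mb$, where $m$ is the number of blocks. The matrix $\mathcal W$ is an $m\times m$ array of independent matrices $gG/\sqrt m$, where $G$ has independent $\mathcal N(0,1/b)$ entries. The matrices $(G+G^T)/\sqrt2$ and $(G-G^T)/(\mathrm i\sqrt2)$ are independent and satisfy the hypotheses above. It suffices to approximate $T_N$ in norm by polynomials in them, uniformly for large $N$.

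Applying the cited theorem with one block gives $\|\mathcal W^k\|\to g^k\|c^k\|$, where $c$ is a circular element. Its spectral radius is one (Haagerup and Larsen 2000), so this limit is below one for some fixed $k$. Thus, for large $N$, the network is stable, $\|\mathcal W\|$ is bounded, and

$$\Sigma=\sum_{t\ge0}\mathcal W^t(\mathcal W^T)^t$$

converges geometrically, uniformly in $N$. In particular, $I\preceq\Sigma\preceq K_0I$ for a constant $K_0$. If $\Pi_S$ projects onto the inputs in $S$, then

$$\Sigma^S=K_0^{-1}\sum_{t\ge0}\Pi_S\big(I-\Pi_S\Sigma\Pi_S/K_0\big)^t$$

also converges uniformly. Truncating the two series gives the required polynomials, so $\Sigma_N$ has no isolated modes.

Every row of $\mathcal W$ has norm at most $\|\mathcal W\|$. Theorem 2 now applies, after enlarging $K$ if necessary. □

## Appendix C: Proof of Theorem 3

Relabel the inputs so that $J=\{1,\dots,\ell\}$. Take independent centered Gaussian variables as follows: $X_1,\dots,X_{\ell-1}$ have variance $V\ge1$, the inputs outside $J$ and the noise $\zeta$ have variance one, and $\eta$ has a small variance $\varepsilon$. Put

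$$X_\ell=\theta\eta-\sum_{j<\ell}X_j,\qquad Z=\zeta+2\eta-\sum_{j<\ell}X_j.$$

This is a model of the form (2), with weights $2/\theta-1$ for $j<\ell$ and $2/\theta$ for $j=\ell$. The truth is $\theta=1$, with weights $(1,\dots,1,2)$ on $J$. The comparison model is $\theta=3$, with weights $(-\frac13,\dots,-\frac13,\frac23)$.

*Step 1: the comparison model fits well.* A frame without $\ell$ has the same law in both models. A frame containing $\ell$ omits $h\ge1$ other members of $J$. If it contains the output, its data are linearly equivalent to the observed inputs other than $X_\ell$, together with the pair

$$\Big(Z-X_\ell,\ \sum_{j\in S\cap J}X_j\Big).$$

Those inputs have the same law in both models and are independent of the pair. The two covariance matrices of the pair are

$$\begin{pmatrix}1+\varepsilon&\varepsilon\\ \varepsilon&hV+\varepsilon\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+\varepsilon&-3\varepsilon\\-3\varepsilon&hV+9\varepsilon\end{pmatrix}.$$

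After the second variable is divided by $\sqrt{hV}$, both matrices are $I+O(\varepsilon)$, and they differ by $O(\varepsilon/\sqrt V)$. Hence $D_S\le c_0\varepsilon^2/V$ for small $\varepsilon$, with an absolute constant $c_0$. Removing the output from a frame can only decrease this divergence.

Set $\kappa=\pi_{\min}/100$ and fix $V>c_0/\kappa$. The comparison model then has $D<\kappa\varepsilon^2$. From now on, implied constants depend only on $\ell$ and $\pi_{\min}$, and $\varepsilon$ is sufficiently small in terms of these.

*Step 2: a compact sublevel set.* Let $\mathcal B$ be the set of symmetric matrices $\Gamma$ for which

- $Q=\Gamma-e_0e_0^T$ is positive semidefinite and singular;
- $\Gamma_{SS}\succ0$ for every frame, and $D(\Gamma)\le\kappa\varepsilon^2$.

This set contains every point of $\mathcal M$ with $D\le\kappa\varepsilon^2$.

On $\mathcal B$, each $D_S$ is at most $\varepsilon^2/100$. It is the sum of the nonnegative terms $1/x+\log x-1$ over the eigenvalues $x$ of $C_{SS}^{-1/2}\Gamma_{SS}C_{SS}^{-1/2}$. These eigenvalues must therefore be near one, where each term is at least $(x-1)^2/4$. Thus

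$$\|C_{SS}^{-1/2}\Delta_{SS}C_{SS}^{-1/2}\|_F\le\varepsilon/5. \tag{14}$$

By pair coverage, $\mathcal B$ is compact and $\|\Delta\|_F=O(\varepsilon)$ on it.

*Step 3: the sublevel set is disconnected.* Put $a=e_0-e_\ell$ and $b=e_0+\sum_{1\le j<\ell}e_j$. Each is supported in a frame. Together with the $e_j$ for $j\notin\{0,\ell\}$, they form a basis. In this basis, the quadratic form $C-e_0e_0^T$ is

$$\begin{pmatrix}\varepsilon&2\varepsilon\\2\varepsilon&4\varepsilon\end{pmatrix}\oplus\operatorname{diag}(V,\dots,V,1,\dots,1).$$

For $\Gamma\in\mathcal B$, the lower diagonal block of $Q$ is at least $I/2$, and the off-diagonal block has norm $O(\varepsilon)$. The Schur complement

$$\begin{pmatrix}\alpha&\chi\\ \chi&\beta\end{pmatrix}$$

therefore differs from the upper block of $Q$ by $O(\varepsilon^2)$. By (14), both $|a^T\Delta a|$ and $|b^T\Delta b|$ are at most $\varepsilon/4$. Hence

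$$\varepsilon/2\le\alpha\le2\varepsilon,\qquad 3\varepsilon\le\beta\le5\varepsilon.$$

Since $Q$ is singular, $\chi^2=\alpha\beta>0$. The sign of $\chi$ thus splits $\mathcal B$ into two disjoint compact sets, $\mathcal B_+$ and $\mathcal B_-$. The truth has $\chi=2\varepsilon$, and the comparison model has $\chi=-2\varepsilon$.

*Step 4: the trap.* The input subspace is spanned by $b-a$ and the $e_j$ for $j\notin\{0,\ell\}$. On $\mathcal B_-$, the restriction of $Q$ to this subspace has Schur complement $\alpha+\beta-2\chi\ge3\varepsilon$. This restriction is $\hat\Sigma$, which is therefore positive definite. As $Q$ is singular, it follows that $\mathcal B_-\subset\mathcal M$.

A minimizer of $D$ on $\mathcal B_-$ has $D<\kappa\varepsilon^2$ by Step 1. It is consequently a local minimizer on $\mathcal M$, and so it is a trap. The null vector of $Q$ there is

$$n=\frac{\sqrt\beta\,a+\sqrt\alpha\,b}{\sqrt\alpha+\sqrt\beta}+O(\varepsilon).$$

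For $j<\ell$, this gives $\hat w_j=-\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)+O(\varepsilon)<0$. Once $\varepsilon$ is fixed, the bounds above place both the truth and the trap in some $\Omega_K$, with $K$ depending only on $\ell$ and $\pi_{\min}$.

*Step 5: realization by a network.* Rescaling individual inputs by positive factors, and their weights inversely, preserves traps and signs. Given $i\notin J$, rescale so that $\Sigma\succeq I$ and $\Sigma e_i=(1+w^T\Sigma w)e_i$. This is possible because $X_i$ is independent of the other inputs and has weight zero. The factors depend only on $\ell$ and $\pi_{\min}$.

Let $O$ be an orthogonal matrix whose row $i$ is $w^T\Sigma^{1/2}/\sqrt{w^T\Sigma w}$, and put

$$\mathcal W=(\Sigma-I)^{1/2}O\,\Sigma^{-1/2}.$$

Then row $i$ of $\mathcal W$ is $w^T$, and $\Sigma=I+\mathcal W\Sigma\mathcal W^T$. Finally, $\|\Sigma^{-1/2}\mathcal W\Sigma^{1/2}\|^2=\|I-\Sigma^{-1}\|<1$, so the network is stable. □

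## References

Balakrishnan, S., Wainwright, M.J., & Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, *45*, 77–120.

Bandeira, A.S., Boedihardjo, M.T., & van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, *234*, 419–487. arXiv:2108.06312.

Burer, S., & Monteiro, R.D.C. (2005). Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, *103*, 427–444.

Ge, R., Jin, C., & Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. ICML.

Haagerup, U., & Larsen, F. (2000). Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *Journal of Functional Analysis*, *176*, 331–367.

Haagerup, U., & Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, *162*, 711–775.

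Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., & Jordan, M. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. NIPS.

Journée, M., Bach, F., Absil, P.-A., & Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, *20*, 2327–2351.

Kwon, J., Qian, W., Caramanis, C., Chen, Y., & Davis, D. (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. COLT.

Mei, S., Bai, Y., & Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, *46*, 2747–2774.

Mishchenko, Y. (2016). Consistent estimation of complete neuronal connectivity in large neuronal populations using sparse "shotgun" neuronal activity sampling. *Journal of Computational Neuroscience*, *41*, 157–184.

Murray, G.D. (1977). Discussion of the paper by Dempster, Laird and Rubin. *Journal of the Royal Statistical Society, Series B*, *39*, 27–28.

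Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probability Theory and Related Fields*, *131*, 261–309.

Simeon, Q. (2026). Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator. arXiv:2603.18497.

Soudry, D., Keshri, S., Stinson, P., Oh, M.-H., Iyengar, G., & Paninski, L. (2015). Efficient "shotgun" inference of neural connectivity from highly sub-sampled activity data. *PLOS Computational Biology*, *11*, e1004464.

Szegedy, B. (2011). Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics*, *32*, 1156–1167.

Turaga, S., Buesing, L., Packer, A., Dalgleish, H., Pettit, N., Häusser, M., & Macke, J. (2013). Inferring neural population dynamics from multiple partial recordings of the same neural circuit. NIPS.

Wang, Z., Gu, Q., Ning, Y., & Liu, H. (2014). High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. arXiv:1412.8729.

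Wu, C., Yang, C., Zhao, H., & Zhu, J. (2016). On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519.
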